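# The Complexity of Implicit Extrapolation for Geodesically Convex Optimization on Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The accelerated Riemannian method of Liu, Shang, Cheng, Cheng and Jiao defines its extrapolation step by a nonlinear equation. In this paper, we ask whether one such step can be harder than the whole optimization problem, and show that on positive definite matrices it can be exponentially harder. We construct objectives, with constant condition number and domain diameter, that gradient descent minimizes with $O(\log(1/\epsilon))$ queries, while the second extrapolation step of the method requires $e^{\Omega(d)}$ queries on $d\times d$ matrices. We then locate the exact boundary of tractability for the matrix Karcher mean. The normalized equation always has a solution. If the eigenvalues of its right-hand side lie in an interval of length $2$, the solution is unique and the equation can be solved approximately in polynomial time. For every larger length, uniqueness can fail and finding an approximate solution is PPAD-hard, already for two matrices.

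## 1 Introduction

Consider the problem
$$\min f(x),\qquad x\in\mathcal X\subset\mathcal M,\tag{1}$$
where $\mathcal M$ is a Riemannian manifold and $f$ is *geodesically* $\mu$-strongly convex ($\mu$-strongly $G$-convex) and $G$-$L$-smooth. Riemannian gradient descent (RGD) solves it at a linear rate [2]. To accelerate RGD, Liu et al. [1] alternate the gradient step $x_k=\mathrm{Exp}_{y_{k-1}}(-\mathrm{grad}f(y_{k-1})/L)$ with an extrapolation $y_k=\mathbb S(y_{k-1},x_k,x_{k-1})$, defined by
$$\Gamma_{y_k}^{y_{k-1}}\Big[(1-q)\,\mathrm{Exp}^{-1}_{y_k}(x_k)-\beta\,\mathrm{grad}f(y_k)\Big]=(1-q)^{3/2}\,\mathrm{Exp}^{-1}_{y_{k-1}}(x_{k-1}).\tag{2}$$
Here $\Gamma$ is parallel transport, $q=\sqrt{\mu/L}$ and $\beta=4/\sqrt{\mu L}-1/L$. They prove the rate $O((1-q)^k)$, with no dependence on curvature.

### 1.1 Motivation and Challenges

Zhang and Sra [3] remarked that (2) may be as difficult as (1), and later work turned to explicit methods [3, 4, 5]. Negative curvature is now known to obstruct acceleration [6, 7, 8], so (2) cannot always be cheap. However, a bound obtained in this way never exceeds the cost of solving (1). In Euclidean space, (2) is a proximal step, which is again a strongly convex problem. This leads to our question: can one step be much *harder* than the problem it serves, and where does this begin?

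On the matrix side, the closest work is by Lim, Hiai and Lawson [9], who give classes of nonhomogeneous Karcher equations that are solvable or uniquely solvable. Wang, Li and Yao [10] study why parallel transport fails to produce affine functions on curved spaces. We know of no earlier hardness result or sharp threshold for (2).

The difficulty is that an instance can only change a convex gradient field, and such fields are easy to invert. All hardness must come from the rotation caused by parallel transport. Moreover, *every* approximate solution must be hard to find.

### 1.2 Contributions

- We prove that the second step of the method, started from $x_0=y_0$, can require $e^{\Omega(d)}$ gradient queries. This holds for randomized algorithms, at constant accuracy, condition number and diameter.
- We show that a normal form of (2) is uniquely and efficiently solvable when its right-hand side has spectral spread at most $2$.
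- Finally, we show that the constant $2$ is exact for the Karcher mean, both for uniqueness and for tractability (unless PPAD is solvable in polynomial time).

## 2 Notation and Preliminaries

Let $\mathcal P$ be the manifold of real symmetric positive definite (SPD) $d\times d$ matrices, with metric $\langle\zeta,\xi\rangle_Y=\mathrm{tr}(\zeta Y^{-1}\xi Y^{-1})$ and distance $\mathrm{dist}$. Its sectional curvature lies in $[-1/2,0]$. For matrices, $\|\cdot\|$ and $\|\cdot\|_2$ are the Frobenius and spectral norms, and $[A,B]=AB-BA$. The *spread* of a symmetric matrix is $\mathrm{spr}(B)=\lambda_{\max}(B)-\lambda_{\min}(B)$. We use the following standard facts (see [11, 12] for background).

**(P1)** A factorization $Y=MM^T$ identifies symmetric matrices isometrically with $T_Y\mathcal P$ by $U\mapsto MUM^T$. We call this the *frame* $M$. The frame $Me^{\tau U/2}$ is parallel along the geodesic $Me^{\tau U}M^T$. In particular, $\Gamma_I^YB=Y^{1/2}BY^{1/2}$.

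**(P2)** Suppose $\frac12\mathrm{dist}^2(\cdot,A)$ has gradient $\mathrm{diag}(t_1,\dots,t_d)$ in some frame. By the Jacobi equation, its Hessian multiplies the $(i,j)$ entry by $x\coth x$, where $x=(t_i-t_j)/2$. Note that $\max(1,|x|)\le x\coth x\le1+|x|$.

**(P3)** The distance to a closed $G$-convex set is $G$-convex, and the nearest-point map is nonexpansive.

**(P4)** Matrix products, inverses and exponentials, and powers and logarithms of SPD matrices, have derivatives of each fixed positive order bounded, in either norm, in terms of the spectral norms of the arguments and their inverses. This follows from Cauchy's integral formula. Our Taylor remainders are therefore independent of $d$.

## 3 The Extrapolation Equation

### 3.1 Normal Form

By an isometry, assume $y_{k-1}=I$. Put $\lambda=\beta/(1-q)$ and
$$F=\frac{\frac12\mathrm{dist}^2(\cdot,x_k)+\lambda f}{1+\lambda\mu},\qquad B=-\frac{\sqrt{1-q}}{1+\lambda\mu}\,\log x_{k-1}.\tag{3}$$
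Then $F$ is $1$-strongly $G$-convex, and (2) becomes
$$\mathbb GF(Y):=Y^{-1/2}\,\mathrm{grad}F(Y)\,Y^{-1/2}=B.\tag{4}$$
An *$\epsilon$-solution* is a matrix $Y$ with $\|\mathbb GF(Y)-B\|\le\epsilon$. Let $r_0=\|\mathbb GF(I)\|+\|B\|$, and let $\Lambda-1$ bound the Hessian of $F$ on the ball of radius $3r_0$ about $I$.

**Algorithm 1** Solver for (4) when $\mathrm{spr}(B)\le2$

**Input:** $F$, $B$, $0<\epsilon\le r_0$.
**Initialize:** $Y=I$, $B'=(1-\frac{\epsilon}{2r_0})B$, $\nu=1-\frac12\mathrm{spr}(B')\ge\frac{\epsilon}{2r_0}$.

1. **while** $\|\mathbb GF(Y)-B'\|>\epsilon/2$ **do**
2. $\quad Y\leftarrow Y^{1/2}\exp\big(-\nu\Lambda^{-2}(\mathbb GF(Y)-B')\big)Y^{1/2}$

**Output:** $Y$.

### 3.2 Key Lemmas

The first lemma measures the rotation caused by parallel transport.

**Lemma 1** (Rotation). *If $M(\tau)=X(\tau)Q(\tau)$ is smooth, with $X$ SPD and $Q$ orthogonal, then $\dot Q=\Omega Q$, where*
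$$X\Omega+\Omega X=\dot MQ^T-Q\dot M^T.\tag{5}$$
*Let $W(Y)=\Gamma_I^YB$. In the frame $X=Y^{1/2}$, the covariant derivative of $W$ is $U\mapsto[B,\Omega]$. In an eigenbasis of $X$, with eigenvalues $x_i$,*
$$\Omega_{ij}=\frac12\,\frac{x_i-x_j}{x_i+x_j}\,U_{ij}.$$

The next lemma is a smooth version of the hidden-path construction of Hirsch, Papadimitriou and Vavasis [13], combined with the random-direction argument of oracle lower bounds such as [14]. A Lipschitz Euclidean version appears in [15], and a smooth version with dimension-dependent constants in [16]. We need dimension-free second derivatives.

**Lemma 2** (Hidden path). *There are absolute constants $c,C>0$ such that, for all large $n$, there is a random smooth map $\Phi:\mathbb R^n\to\mathbb R^n$ with the following properties. It vanishes for $\|u\|\ge2$, and $\Phi$, $D\Phi$, $D^2\Phi$ have norm at most $C$. Any algorithm making at most $e^{cn}$ queries to $(\Phi,D\Phi)$ finds $u$ with $\|u-\Phi(u)\|\le c$ with probability at most $e^{-cn}$.*

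The third lemma shows that a nonsymmetric linear map plus a gradient can simulate any such $\Phi$.

**Lemma 3** (Simulation). *Let $\mathcal J$ be a linear map on a Euclidean space of vectors $z=(u,s,z')$, with $u,s\in\mathbb R^n$. Suppose that $\mathcal J$ acts separately on $(u,s)$ and on $z'$, and acts on $(u,s)$ by a scalar $2\times2$ matrix $(a_{ij})$. Suppose also that*
$$\langle\mathcal Jz,z\rangle\ge c_1\|z\|^2,\qquad |a_{12}-a_{21}|\ge c_1,\qquad |a_{ij}|\le1/c_1.$$
*Then there is a smooth function $\varphi$, supported in $\|z\|\le C_2$ and with first and second derivatives bounded by $C_2$, such that*
$$\|\mathcal Jz+\nabla\varphi(z)\|\le c_2\quad\Longrightarrow\quad\|u-\Phi(u)\|\le c.$$
*The constants $c_2,C_2>0$ depend only on $c_1$, and evaluating $(\varphi,\nabla\varphi)$ takes one query to $(\Phi,D\Phi)$.*

All proofs are given in the Supplementary Materials.

## 4 Complexity Analysis

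**Theorem 1** (Small spread). *Let $F$ be $C^2$ and $1$-strongly $G$-convex on $\mathcal P$. Then (4) has a solution for every symmetric $B$. If $\mathrm{spr}(B)\le2$, the solution is unique, and Algorithm 1 finds an $\epsilon$-solution with $O(\Lambda^2\nu^{-2}\log(2r_0/\epsilon))$ gradient evaluations.*

Existence is a routine use of Brouwer's theorem, and the iteration is the usual one for strongly monotone fields (see [17]). The content of the theorem is the constant $2$. Without a restriction on the spread, the method can reach an intractable equation almost at once.

**Theorem 2** (Exponential cost). *There are absolute constants $0<\mu<L$ and $D,c>0$ with the following property. Let $\mathcal X$ be the ball of radius $D$ about $I$. For all large $d$, there are a point $x_0\in\mathcal X$ and a random $C^2$ function $f$ on $\mathcal P$ such that:*

1. *$f$ is $\mu$-strongly $G$-convex on $\mathcal P$ and $G$-$L$-smooth on $\mathcal X$. RGD from $x_0$ stays in $\mathcal X$ and reaches $f-\min f\le\epsilon$ in $O(\log(1/\epsilon))$ steps.*
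2. *The method of [1], started from $y_0=x_0$, has uniquely determined iterates $x_1,y_1,x_2\in\mathcal X$, which do not depend on the random choice.*
3. *Equation (2) for $y_2$ is solvable, and all its solutions lie in $\mathcal X$. Any randomized algorithm making at most $e^{cd}$ queries to $(f,\mathrm{grad}f)$ satisfies it with error at most $1$ with probability at most $e^{-cd}$.*

Table 1 summarizes these results together with those of the next section.

Table 1: Complexity of the extrapolation equation (4).

| Setting | Solutions | Cost of an $\epsilon$-solution |
|---|---|---|
| Euclidean space | unique | one proximal problem |
| $\mathcal P$, $\mathrm{spr}(B)\le2$ | unique | polynomial in $\Lambda,r_0,1/\epsilon$ |
| $\mathcal P$, two matrices, $\mathrm{spr}(B)\le2+\gamma$ | possibly several | PPAD-hard |
| $\mathcal P$, second step of [1], oracle for $f$ | at least one | $e^{\Omega(d)}$ queries |

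## 5 Application to the Matrix Karcher Mean

When $f$ is a Karcher loss, $F=\frac12\sum_iw_i\,\mathrm{dist}^2(\cdot,A_i)$ with positive weights summing to $1$, and (4) reads
$$\sum_{i=1}^Nw_i\log\big(Y^{1/2}A_i^{-1}Y^{1/2}\big)=B.\tag{6}$$
Equation (13) of [1] has this form. For $B=0$, it defines the Karcher mean. For $N=1$, it is a Riccati equation, and $Y^{1/2}$ is the geometric mean of $A_1$ and $e^B$. Rescaling $Y$ adds a multiple of $I$ to the left side, so we assume $\mathrm{tr}B=0$. Inputs are rational and written in binary.

**Theorem 3** (Sharp threshold).

1. *If $\mathrm{spr}(B)\le2$, then (6) has a unique solution, and an $\epsilon$-solution can be computed in time polynomial in the input length and $1/\epsilon$.*
2. *For every $\gamma>0$, some instance with $d=N=2$ and $\mathrm{spr}(B)\le2+\gamma$ has more than one solution.*
3. *For every $\gamma>0$, there is a constant $\epsilon>0$ such that finding an $\epsilon$-solution is PPAD-hard for $N=2$, $w_1=w_2=\frac12$ and $\mathrm{spr}(B)\le2+\gamma$.*
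4. *The same hardness holds for the equation (3)–(4) defining $\mathbb S$ when $f=\frac12\mathrm{dist}^2(\cdot,A)$, $\mu=1$, and $L$ is a valid smoothness constant on a ball containing the data and all solutions.*

By part 4, evaluating $\mathbb S$ is hard even when the objective is the mean of a single matrix.

### 5.1 Reduction to a Flat

Our starting problem is derived from Pure-Circuit [18].

**Lemma 4** (Cubic systems). *The following problem is PPAD-hard. The input is a bipartite graph of maximum degree $3$, integers $|J_{ij}|\le4$ for ordered adjacent pairs, and integers $|h_i|\le6$. The output is a real vector $\xi$ with*
$$\Big|\xi_i^3-\sum_{j\sim i}J_{ij}\xi_j-h_i\Big|\le\tfrac1{10}\quad\text{for all }i.\tag{7}$$

Let $d=2n$, $\Sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $Z=\mathrm{diag}(1,-1)$. Let $\mathcal A$ be the space of matrices $U=\bigoplus_{i=1}^n(s_iI+v_i\Sigma)$, and let $\Pi$ be the orthogonal projection onto it. In a suitable orthonormal basis, $\mathcal A$ consists of all diagonal matrices. Fix $\Delta\in\mathcal A$ with eigenvalues $1,\dots,d$.

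For an invertible $G$, let $Q(U)$ be the orthogonal polar factor of $Ge^{U/2}$. Two distant matrices in the flat $\{Ge^UG^T:U\in\mathcal A\}$ force every solution to be close to this flat.

**Lemma 5** (Confinement). *Fix $\epsilon\in(0,1]$ and a constant bounding the spectral norms of $G$, $G^{-1}$, $B$ and $U_0\in\mathcal A$. Let $w_1\ge\frac12$ and $A_i=Ge^{D_i}G^T$, where $D_1=R\Delta$ and $w_1D_1+w_2D_2=U_0$. Suppose that $R$ exceeds a suitable polynomial in $d$, independent of the weights. Then, for every $\epsilon$-solution $Y$ of (6), the nearest point $Ge^UG^T$ of the flat is within distance $\epsilon$ of $Y$ and satisfies*
$$\big\|U-U_0-\Pi\big(Q(U)^TBQ(U)\big)\big\|\le3\epsilon.\tag{8}$$

To prove Theorem 3, we tune each $2\times2$ block of (8) so that its linear term cancels and a cube remains. Weak couplings between blocks then produce (7).

## 6 Conclusions

We showed that one implicit extrapolation step can be exponentially harder than the problem it accelerates, and that for Karcher means hardness begins exactly above spread $2$. These are worst-case results. The constants in Theorem 2 are not optimized. The matrices in Theorem 3 have polynomial bit length but exponential condition number, and we do not show that these inputs occur along a run on a Karcher loss.

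The obstruction comes from the choice of transport. Let $w$ be the right side of (2), and let $b$ be $\|w\|$ times the Busemann function of the ray in direction $-w$. Such functions are a familiar substitute for linear ones (see [19]): $b$ is $G$-convex and $\|\mathrm{grad}\,b\|\equiv\|w\|$. If $y_k$ minimizes the strongly $G$-convex function $\frac{1-q}2\mathrm{dist}^2(\cdot,x_k)+\beta f+b$, then the two sides of (2) have equal norms. This is the only consequence of (2) used in the convergence proof of [1].

# Supplementary Materials

Throughout, $\chi:[0,\infty)\to[0,1]$ is a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[\frac32,\infty)$.

## A Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* We have $\dot MQ^T=\dot X+X\Omega$, with $\dot X$ symmetric and $\Omega$ skew. Subtracting the transpose gives (5). In the parallel frame $M(\tau)=Xe^{\tau U/2}$, the field $W$ is represented by $Q^TBQ$, whose derivative at $\tau=0$ is $[B,\Omega]$. Here (5) reads $X\Omega+\Omega X=\frac12[X,U]$, which gives the formula for $\Omega_{ij}$. $\square$

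*Proof of Theorem 1.* Strong convexity along $\tau\mapsto e^{\tau S}$ gives
$$\langle\mathbb GF(e^S)-B,\,S\rangle\ge\|S\|\,(\|S\|-r_0).\tag{9}$$
Hence the continuous map $S\mapsto\mathbb GF(e^S)-B$ has a zero, by Brouwer's theorem.

In an eigenbasis of $B$, we see that $\|[B,\Omega]\|\le\mathrm{spr}(B)\|\Omega\|$. By Lemma 1, $\|\Omega\|<\frac12\|U\|$ for $U\ne0$. If $\mathrm{spr}(B)\le2$, the field $V=\mathrm{grad}F-W$ therefore satisfies $\langle\nabla_\xi V,\xi\rangle>0$ for $\xi\neq0$. Its tangential component is strictly increasing along every nonconstant geodesic, so it has only one zero.

Now define $V$ using $B'$. Initially $\|V(Y)\|\le r_0$. Whenever this holds, (9) places $Y$ within distance $2r_0$ of $I$, so the next step stays within distance $3r_0$. Integrating $\nabla V$ along the step gives
$$\Gamma_{Y^+}^YV(Y^+)=(\mathrm{Id}-\nu\Lambda^{-2}H)V(Y),$$
where $\langle H\xi,\xi\rangle\ge\nu\|\xi\|^2$ and $\|H\xi\|\le\Lambda\|\xi\|$. Thus $\|V(Y^+)\|^2\le(1-\nu^2/\Lambda^2)\|V(Y)\|^2$. Since $\|B-B'\|\le\epsilon/2$, the theorem follows. $\square$

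## B Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* **The path.** Let $T=\lceil e^{c'n}\rceil$, and let $e_1,\dots,e_T$ be independent uniform unit vectors. We condition on the event that $|\langle e_i,e_j\rangle|\le1/100$ for all $i\ne j$. By the spherical cap bound $\Pr(\langle e_i,e\rangle\ge s)\le e^{-ns^2/2}$, this event has probability at least $1/2$ when $c'$ is small.

Consider the polygonal path that equals $te_1$ for $t\le1$ and then visits $e_i$ at time $i$. Convolve it with an even smooth probability density supported in $[-0.1,0.1]$, and call the result $p(t)$, for $-1\le t\le T-1$. Its derivatives are bounded, and $p(t)$ involves at most three of the $e_i$. There is an absolute $c_0>0$ such that:

(a) $\|p(t)-p(t')\|\ge c_0\min(1,|t-t'|)$;

(b) for $t\ge\frac12$, the segment from $p(t)$ to $p'(t)$ has distance at least $c_0$ from $0$.

Each claim involves at most six of the $e_i$, whose Gram matrix is within $1/20$ of the identity. We may therefore assume that they are orthonormal.

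The functional $e_i\mapsto i$ sends $p(t)-p(t')$ to $t-t'$. If $t,t'\ge2$, the coefficients of this difference sum to zero, so we may use $e_i\mapsto i-t$ instead. This proves (a) for $|t-t'|\le5$. Otherwise the supports are disjoint, and the later point has norm at least $1/\sqrt3$.

For (b), the coefficient sums of $p(t)$ and $p'(t)$ are at least $\frac12$ and $0$, respectively. Hence $\|(1-\theta)p+\theta p'\|$ is at least $(1-\theta)/(2\sqrt3)$. It is also at least $\theta\|p'\|-(1-\theta)$, and $\|p'\|$ is bounded below by (a).

**The map.** Fix a small absolute $h\le\min(c_0,1)/100$. Suppose that $\|u-p(t_0)\|<4h$ for some $t_0\in[-\frac34,T-2]$. By (a), any nearest parameter $t$ lies within $8h/c_0$ of $t_0$. On this interval, $\|u-p(t)\|^2$ is uniformly strongly convex in $t$. Thus $t=t(u)$ is unique, and it has bounded first and second derivatives by the implicit function theorem. Write $u=p(t)+\nu$, with $\nu\perp p'(t)$.

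Let $\chi_0$ be a smooth cutoff with bounded derivatives, equal to $1$ on $[-\frac12,T-3]$ and supported in $[-\frac34,T-2]$. Define
$$\theta=\chi_0(t)\,\chi\Big(\frac{\|\nu\|}{2h}\Big),\qquad a=1-2\chi\Big(\frac{\|\nu\|}h\Big),\qquad\Phi(u)=\theta\,\big(p(t)-ap'(t)\big),$$
and put $\Phi=0$ outside this tube. The support and derivative bounds follow. In the tube,
$$u-\Phi(u)=\nu+(1-\theta)p+\theta ap'.$$
This displacement is bounded away from zero in each of the following cases.

- If $t\le\frac12$, its component orthogonal to $e_1$ is $\nu$. When $\|\nu\|\le h$, its $e_1$-component is $(1-\theta)t-\theta\le-\frac12$.
- If $\frac12\le t\le T-3$ and $\|\nu\|\le2h$, it is the orthogonal sum $\nu+ap'$, and either $a=-1$ or $\|\nu\|\ge h$.
- If $\frac12\le t\le T-3$ and $\|\nu\|\ge2h$, then $a=1$, and its norm is at least $c_0-4h$ by (b).
- Outside the tube, it equals $u$, and $\|u\|\ge4h$ because $p(0)=0$.

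For small $c$, every $c$-approximate fixed point is therefore within $4h$ of some $p(t)$ with $t>T-3$.

**The queries.** If $\|u-p(t)\|\le4h$ and $t\ge1$, then $\langle u,e_i\rangle\ge\frac14$ for an integer $i$ nearest to $t$, since its coefficient in $p(t)$ is at least $0.4$. Consequently, if $\langle u,e_i\rangle<\frac14$ for all $i>2k$, the answer at $u$ is determined by the part $t\le2k+1$ of the path, and so by $e_1,\dots,e_{2k+2}$.

Fix the algorithm's random seed, and count its output as a query. We may assume that the queries $u_0,u_1,\dots$ have norm at most $2$. Before conditioning, consider a simulated run in which $u_k$ is answered from this initial part of the path (with answer zero if those vectors are not nearly orthogonal). Then $u_k$ is independent of $e_i$ for $i>2k$.

Except with probability $T^2e^{-n/128}$, all these inner products are below $\frac14$. In that case, on the conditioning event, the true and simulated runs agree, and no $u_k$ with $2k\le T-5$ is an approximate fixed point. Conditioning at most doubles the exceptional probability. $\square$

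*Proof of Lemma 3.* Let $m=\det(a_{ij})$. The assumptions give $m\ge c_1^2$ and $a_{22}\ge c_1$. Put $\zeta=m\Phi/(a_{12}-a_{21})$ and
$$\varphi_0(z)=\langle s,\zeta(u)\rangle+\frac{a_{21}\langle u,\zeta(u)\rangle+\frac12\|\zeta(u)\|^2}{a_{22}},\qquad\varphi=\chi(\|z\|/R)\,\varphi_0.$$
Since $\zeta$ vanishes for $\|u\|\ge2$, we have $|\langle\nabla\varphi,z\rangle|=O(1+\|z\|)$, uniformly in $R\ge1$. For a large constant $R$, it follows that $\|\mathcal Jz+\nabla\varphi\|\ge1$ whenever $\|z\|\ge R$.

For $\|z\|<R$, the $s$-component of $\mathcal Jz+\nabla\varphi$ is $\omega=a_{21}u+a_{22}s+\zeta(u)$. Eliminating $s$, its $u$-component is
$$a_{22}^{-1}\big[m\,(u-\Phi(u))+(a_{12}I+D\zeta(u)^T)\,\omega\big].$$
If both components are small, so is $u-\Phi(u)$. The remaining claims follow from the formula for $\varphi$. $\square$

## C Proof of Theorem 2

All constants in this section are independent of $d=n+2$ and of $\Phi$.

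**Step 1: A nonsymmetric Jacobian.** For a small $\alpha>0$, let
$$P=\mathrm{diag}(2,3),\qquad P_\alpha=P+\alpha\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\bar Y=P^2\oplus I_n,\qquad\bar C=P_\alpha\oplus(-I_n).$$
Put $B=\bar C^2-I$, $W(Y)=\Gamma_I^YB$, $C=\bar Y^{-1/2}\bar C\bar Y^{-1/2}$ and
$$f_1(Y)=\tfrac12\mathrm{tr}(YCYC)-\log\det Y.$$
Write $\hat C=Y^{1/2}CY^{1/2}$. Differentiating along geodesics shows that $\mathbb Gf_1(Y)=\hat C^2-I$ and that the Hessian form is $\frac12\|U\hat C+\hat CU\|^2$. Thus $f_1$ is $G$-convex and $\mathbb Gf_1(\bar Y)=B$, with $\|B\|=O(1)$. For small $\alpha$, its Hessian is at least $\frac14$ on a fixed ball about $\bar Y$.

Let $\mathcal J$ be the covariant derivative of $\mathrm{grad}f_1-W$ at $\bar Y$, in the frame $\bar Y^{1/2}$. By Lemma 1, it acts separately on the three blocks of $U$. It multiplies the $n\times n$ block by $2$. On the $2\times2$ block, up to an operator of norm $O(\alpha)$, it multiplies the $(i,j)$ entry by $2P_{ii}P_{jj}$. It multiplies the $2\times n$ block on the left by
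$$\tfrac12(P_\alpha-I)^2-\tfrac12(P_\alpha^2-I)(P-I)(P+I)^{-1}=(P_\alpha-I)(P_\alpha-P)(P+I)^{-1}=\alpha\begin{pmatrix}2/3&1/4\\2/3&1\end{pmatrix}+O(\alpha^2).$$
The last matrix is nonsymmetric and has positive definite symmetric part. Take $u,s$ to be $\sqrt2$ times the rows of this block. Then Lemma 3 applies to $\mathcal J/\alpha$, with constants independent of $\alpha$, and gives a function $\varphi$. Define
$$f_\Phi(Y)=\alpha\delta^2\varphi(z),\qquad z=\delta^{-1}\log(\bar Y^{-1/2}Y\bar Y^{-1/2}).$$
Its Hessian is $O(\alpha)$, and it is supported within distance $C_2\delta$ of $\bar Y$. Fix $\alpha$ so small that $f_1+f_\Phi$ is $G$-convex for all small $\delta$.

**Step 2: The gradient at $I$.** Let $H=B+\mathbb Gf_1(I)$. It vanishes outside its $2\times2$ block, which equals $(P-P^{-1})^2+O(\alpha)$. We may take this block to be positive definite. The function $j(Y)=\mathrm{tr}(HY^{-1})/\mathrm{tr}H$ is $G$-convex, with $j(I)=1$ and $j(\bar Y)\le\frac14$. Hence
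$$f_2=\tfrac16\,\mathrm{tr}(H)\,(2j-1)_+^3$$
is $G$-convex, vanishes near $\bar Y$, and satisfies $\mathbb G(f_1+f_2)(I)=-B$.

**Step 3: Removing distant solutions.** Let $r$ be the distance to $\bar Y$, and let $\rho$ be the distance to the geodesic line through $I$ and $\bar Y$. Note that $r(I)<3$. Put
$$f_3=K\big[(\rho-\delta_0)_+^3+(r-3)_+^3\big],\qquad f_0=f_1+f_2+f_3.$$
The function $f_3$ is $C^2$ and $G$-convex, and it vanishes near $I$ and $\bar Y$. The Hessian of $\rho$ is at most $1+1/\rho$ by (P2), because the distance to the nearest point touches $\rho$ from above. So $f_0$ has bounded gradient and Hessian on each fixed ball about $I$. We choose $\delta_0$ and $K$ so that, for some $c_3>0$,
$$\langle\mathrm{grad}f_0-W,\mathrm{grad}\,r\rangle\ge c_3r\quad\text{on }\mathcal P\setminus\{\bar Y\}.\tag{10}$$

By convexity, $f_2$ contributes at least $0$ to the left side, and $f_3$ at least $f_3/r$. Let $\Theta=\langle\mathrm{grad}f_1-W,\mathrm{grad}\,r\rangle$. Since $\mathcal J$ has positive definite symmetric part, $\Theta\ge c_4r$ for $r\le r_1$, with constants $c_4,r_1>0$.

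Along the line, $W$ is parallel and $f_1$ is convex, so $\Theta$ is nondecreasing in $r$. Also, $\Theta$ is Lipschitz for $r_1/4\le r\le5$. We can thus choose $\delta_0\le1$ so that $\Theta\ge c_4r_1/4$ when $\rho\le2\delta_0$ and $r_1\le r\le4$.

At all remaining points, $\rho\ge2\delta_0$ or $r\ge4$. There we have $r\ge2\delta_0$ and $f_3\ge K\delta_0^3r^2/16$, while $\Theta\ge-2\|B\|$ by convexity. For large $K$, we get $f_3/r\ge2\|B\|+r$. This proves (10).

**Step 4: Decoding.** Let $V=\mathrm{grad}(f_0+f_\Phi)-W$. For $r\le2C_2\delta$, the transport of $V(Y)$ to $\bar Y$ equals
$$\alpha\delta\,\big(\alpha^{-1}\mathcal Jz+\nabla\varphi(z)\big)+O(\delta^2).$$
For $r\ge2C_2\delta$, (10) gives $\|V\|\ge c_3r$. Fix $\delta$ small, and then $\epsilon_1>0$ much smaller. By Lemma 3,
$$\|V(Y)\|\le\epsilon_1(1+r)\quad\Longrightarrow\quad r\le1\ \text{ and }\ \|u-\Phi(u)\|\le c.\tag{11}$$

**Step 5: The run.** Fix a large constant $\lambda$. For small $q$, set
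$$\mu=\frac{4q-q^2}{(1-q)\lambda},\qquad L=\frac{\mu}{q^2},\qquad f=f_0+f_\Phi+\frac\mu2\,\mathrm{dist}^2(\cdot,I).$$
Then $\beta/(1-q)=\lambda$, the function $f$ is $\mu$-strongly $G$-convex, and $\mathrm{grad}f(I)=-B$. As $q\to0$, we have $\mu\to0$ and $L\to\infty$.

Let $x_1=e^{-\lambda B}$, and let $\mathcal B$ be the unit ball about it. By Step 3, $f$ has radial derivative at least $1$ for $r\ge4$. So there is a $D$, independent of small $q$, such that $\mathcal X$ contains both $\{r\le4\}$ and the $1$-neighborhood of $\{f\le\max_{\mathcal B}f\}$. For small $q$, the gradient and Hessian of $f$ are bounded by $L$ on $\mathcal X$. RGD from any point of $\mathcal B$ then stays in $\mathcal X$ and contracts $f-\min f$ by the factor $1-\mu/L$ at each step. The initial gap is $O(1)$.

For small $q$, the function $\frac12\mathrm{dist}^2(\cdot,x_1)-f/L$ is strongly $G$-convex on $\mathcal B$ and has an interior minimizer $x_0$. Its optimality condition says that the gradient step from $x_0$ is $x_1$. Since $f_\Phi$ vanishes on $\mathcal B$, the point $x_0$ does not depend on $\Phi$.

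With $y_0=x_0$, the right side of (2) vanishes at $k=1$. So $y_1$ is the unique minimizer of $\frac12\mathrm{dist}^2(\cdot,x_1)+\lambda f$, which is $I$. Then $x_2=e^{B/L}$, and (2) at $k=2$, divided by $-\beta$, becomes
$$\mathbb G\Big[f+\frac1{2\lambda}\mathrm{dist}^2(\cdot,x_2)\Big](Y)=\sqrt{1-q}\,B.$$
This equation is solvable by Theorem 1. If $Y$ has error at most $1$ in (2), then
$$\|V(Y)\|=O(\lambda^{-1}+\mu+q)\,(1+r).$$
For $\lambda$ large and then $q$ small, (11) shows that $Y\in\mathcal X$ and that $Y$ reveals an approximate fixed point of $\Phi$. Each query to $(f,\mathrm{grad}f)$ takes one query to $(\Phi,D\Phi)$, so Lemma 2 completes the proof. $\square$

## D Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Pure-Circuit asks for an assignment of values in $\{0,1,\bot\}$ to nodes, subject to the following gates.

- NOT negates an input in $\{0,1\}$.
- NOR outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
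- PURIFY has two outputs, at least one of which is in $\{0,1\}$. Both equal the input if it is in $\{0,1\}$.

The problem is PPAD-hard even if each node is the output of exactly one gate and the input of exactly one gate [18, Corollary 2.3]. Give each node $a$ two variables $\xi_a,\xi_a'$. Up to error $1/10$, impose $(\xi'_a)^3=\xi_a$ and
$$\begin{aligned}
&\mathrm{NOT}(a\to b):&&\xi_b^3=-2\xi_a',\\
&\mathrm{NOR}(a,b\to c):&&\xi_c^3=-4\xi_a'-4\xi_b'-6,\\
&\mathrm{PURIFY}(a\to b,c):&&\xi_b^3=4\xi_a'+2,\qquad\xi_c^3=4\xi_a'-2.
\end{aligned}$$
The graph is bipartite, with degree at most $3$. The largest modulus $m$ of a variable satisfies $m^3\le8m+6.1$. So $m<4$, and hence $|\xi_a'|\le2$.

Assign to $a$ the value $1$ if $\xi_a'\ge1$, the value $0$ if $\xi_a'\le-1$, and $\bot$ otherwise. If the right side of the equation for $\xi_a$ is at least $2$, then $\xi_a>1.2$, so $a$ has value $1$. Symmetrically, a right side at most $-2$ gives value $0$. Each gate condition follows. $\square$

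*Proof of Lemma 5.* Write $Y=Me^SM^T$, with $M=Ge^{U/2}$ and $S\perp\mathcal A$. Put $K=1+\|B\|+\|U_0\|=O(\sqrt d)$. The minimizer of $F$ is $Ge^{U_0}G^T$, and $\|\mathrm{grad}F(Y)\|\le K$. Strong convexity and (P3) give $\|S\|\le K$ and $\|U\|\le2K$.

In the parallel frame $Me^{\tau S/2}$, let $g(\tau)$ and $T(\tau)$ be the gradients of $F$ and $\frac12\mathrm{dist}^2(\cdot,A_1)$. Then $g(0)=U-U_0\perp S$ and $T(0)=U-R\Delta$. For $R\ge8K$, the eigenvalues of $T(0)$ are $R/2$ apart, and $1+\|T(\tau)\|\le\Lambda:=2Rd^2$. By (P2), $\|T(\tau)-T(0)\|\le\Lambda\tau\|S\|$.

As long as $\tau\|S\|\le1/(16d^2)$, we thus have $\|[T(\tau),S]\|\ge R\|S\|/4$. Using (P2) again,
$$\mathrm{Hess}F(S,S)\ge w_1\frac{\|[T(\tau),S]\|^2}{4\Lambda}\ge\frac{R\,\|S\|^2}{256d^2}.$$
Integration gives $K\ge\frac R{256d^2}\min\big(\|S\|,\frac1{16d^2}\big)$. For $R>4096Kd^4$, it follows that $\|S\|\le256Kd^2/R$.

Let $H\in\mathcal A$ with $\|H\|=\epsilon$, and put $Y_H=Me^HM^T$. Convexity gives $F(Y)\ge F(MM^T)$, since $g(0)\perp S$. By (P2), $\mathrm{Exp}_Y^{-1}(Y_H)$ differs from $H$ by at most $3\|S\|$ in our frame. Convexity at $Y$ now yields
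$$\langle U-U_0,H\rangle+\tfrac12\epsilon^2=F(Y_H)-F(MM^T)\ge\langle g(1),H\rangle-3K\|S\|.$$
For polynomially large $R$, we have $\|S\|\le\epsilon^2/(6K)$, and so $\|\Pi g(1)-(U-U_0)\|\le\epsilon$.

Finally, $g(1)=\tilde Q^T\mathbb GF(Y)\tilde Q$, where $\tilde Q$ is the polar factor of $Me^{S/2}$. Thus (8) holds for $\tilde Q$, with error $2\epsilon$. Since $\Pi$ does not increase spectral norms, $\|U\|_2=O(1)$. Then (P4) gives $\|\tilde Q-Q(U)\|=O(\|S\|)$, and increasing $R$ proves (8). $\square$

## E Proof of Theorem 3

**Part 1.** Apply Theorem 1. Since $\mathrm{tr}B=0$, we have $\|B\|\le2\sqrt d$. By (P2), $r_0$ and $\Lambda$ are polynomial in the input length. The iterates have eigenvalues in $[e^{-3r_0},e^{3r_0}]$, so each step can be computed to exponentially small error in polynomial time. The contraction in Section A absorbs these errors.

**One block.** Fix a rational $t<1$ with $2<2/t<2+\gamma/2$, and let $P=\mathrm{diag}(1+t,1-t)$. The polar decomposition $Pe^{v\Sigma/2}=XQ$ satisfies
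$$Q=\begin{pmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{pmatrix},\qquad\tan\phi=t\tanh\frac v2,\qquad X=P+\frac{1-t^2}2\,v\Sigma+O(v^2).$$
The formula for $\phi$ follows from the symmetry of $X$, and the expansion from $X^2=Pe^{v\Sigma}P$. Also, $Q\Sigma Q^T=\cos(2\phi)\,\Sigma+t\psi(v)Z$, where
$$\psi(v)=\frac{2\tanh(v/2)}{1+t^2\tanh^2(v/2)}=v-av^3+O(v^5),\qquad a=\frac1{12}+\frac{t^2}4.$$
Note that $|v-\psi(v)|\ge|v|-2\tanh(|v|/2)$.

**Part 2.** Take $G=P$, $B=bZ$ with $b=1+\gamma/2$, and $U_0=u\Sigma$, where $u$ ranges over a large fixed interval centered at $0$. Then (8) gives $|\kappa(v)-u|\le3\epsilon$, with $\kappa(v)=v-bt\psi(v)$. Since $bt>1$, the odd function $\kappa$ is negative at some $v_*>0$. Choose $3\epsilon<|\kappa(v_*)|$.

Suppose the solution were unique for every $u$. The solutions are bounded and have a closed graph, so $v$ would depend continuously on $u$. There would then be $u_1<u_2$ with $v(u_1)=-v_*$ and $v(u_2)=v_*$. This forces $u_1>0>u_2$, a contradiction.

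**Part 3: Construction.** Take an instance of (7). Set $r_i=1$ on one side of the graph and $r_i=2$ on the other. For adjacent $i,j$, put
$$\omega_{ij}=\frac{r_j-r_i}3,\qquad\alpha_{ij}=\frac{2(1-t^2)}{3\,(3+t(r_i-r_j))}.$$
The positive numbers $\alpha_{ij}$ and $\alpha_{ji}$ are different. Hence, for each edge, there are unique bounded rationals $c_{ij}=c_{ji}$ and $c'_{ij}=c'_{ji}$ with
$$c_{ij}\alpha_{ji}+c'_{ij}\alpha_{ij}=-J_{ij},\qquad c_{ij}\alpha_{ij}+c'_{ij}\alpha_{ji}=-J_{ji}.\tag{12}$$
Let $E$ and $C$ be the symmetric block matrices with $E_{ij}=I_2$ and $C_{ij}=\mathrm{diag}(c_{ij},c'_{ij})$ for adjacent $i,j$, and zero blocks elsewhere. Their spectral norms are bounded, since the degree is at most $3$. Put
$$b_i=\sum_{j\sim i}\big(J_{ij}+t\,\omega_{ij}(c_{ij}-c'_{ij})\big).$$

Fix a rational $\sigma>0$, depending only on $\gamma$, with $\sigma\|C\|_2\le\gamma/8$. For a small rational $\delta>0$, let $\rho=a\delta^2/\sigma$ and
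$$G=(I+\rho E)\bigoplus_ir_iP,\qquad B=\bigoplus_i\frac{1+a\delta^2b_i}t\,Z+\sigma C,\qquad U_0=\bigoplus_ia\delta^3h_i\Sigma.$$
Then $\mathrm{tr}B=0$, and $\mathrm{spr}(B)\le2\|B\|_2<2+\gamma$ for small $\delta$. From here on, implied constants depend only on $\gamma$.

**Part 3: Correctness.** Suppose that $U=\bigoplus(s_iI+v_i\Sigma)$ satisfies (8) with error at most $\delta^4$. Then $\|U\|_2=O(1)$. Let $X_iQ_i$ be the polar decomposition of $r_ie^{s_i/2}Pe^{v_i\Sigma/2}$. By (5) and (P4), in spectral norm,
$$Q(U)=\big(I+\rho\Omega+O(\delta^4)\big)\bigoplus_iQ_i.$$
Here $\Omega$ is skew, $\Omega_{ij}=0$ unless $i\sim j$, and
$$X_i\Omega_{ij}+\Omega_{ij}X_j=X_j-X_i\qquad(i\sim j).\tag{13}$$
Only the term $\sigma C$ of $B$ contributes to the diagonal blocks of $[B,\Omega]$. Taking the $I$- and $\Sigma$-components of the $i$th block of (8), we obtain $s_i=O(\delta^2)$ and
$$v_i-\psi(v_i)=a\delta^3h_i+a\delta^2\big(b_i\psi(v_i)+\Theta_i\big)+O(\delta^4),\qquad\Theta_i=\tfrac12\mathrm{tr}\big(Q_i\Sigma Q_i^T\,[C,\Omega]_{ii}\big).\tag{14}$$
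The right side is $O(\delta^2)$, so $m:=\max_i|v_i|=O(\delta^{2/3})$.

Substituting $X_i=r_i\big(P+\frac{1-t^2}2v_i\Sigma\big)+O(m^2+\delta^2)$ in (13) gives
$$\Omega_{ij}=\omega_{ij}I+(v_j-v_i)\begin{pmatrix}0&\alpha_{ij}\\\alpha_{ji}&0\end{pmatrix}+O(m^2+\delta^2).$$
Indeed, the first-order term $\Omega'$ solves $r_iP\Omega'+r_j\Omega'P=\frac23(1-t^2)(v_j-v_i)\Sigma$. Since $[C,\Omega]_{ii}=-\sum_{j\sim i}(C_{ij}\Omega_{ij}^T+\Omega_{ij}C_{ij})$, equation (12) yields
$$\begin{aligned}
\Theta_i&=\sum_{j\sim i}\big(J_{ij}(v_j-v_i)-t\,\omega_{ij}(c_{ij}-c'_{ij})v_i\big)+O(m^2+\delta^2)\\
&=\sum_{j\sim i}J_{ij}v_j-b_iv_i+O(m^2+\delta^2).
\end{aligned}$$
The terms $b_iv_i$ cancel in (14), leaving
$$v_i^3=\delta^3h_i+\delta^2\sum_{j\sim i}J_{ij}v_j+O(m^5+\delta^2m^2+\delta^4).$$
At an index with $|v_i|=m$, this gives $m^3=O(\delta^3+\delta^2m)$, so $m=O(\delta)$. Therefore $\xi=v/\delta$ solves the cubic system with error $O(\delta)$.

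**Part 3: Encoding.** Fix $\delta$ sufficiently small, put $\epsilon=\delta^4/4$, and apply Lemma 5. Take $R$ to be a polynomially large multiple of $\log2$, so that $A_1$ is rational. Round the eigenvalues of $e^{D_2}$ to rationals, moving $U_0$ by at most $\epsilon$. Both matrices then have bit length polynomial in $d$ and $1/w_2$.

Every $\epsilon$-solution $Y$ gives a $U$ as above. Moreover, $\Pi\log(G^{-1}YG^{-T})$ approximates $U$ within $O(\epsilon)$ and can be evaluated in polynomial time. We thus recover a solution of (7), and Lemma 4 proves part 3.

**Part 4.** Take $f=\frac12\mathrm{dist}^2(\cdot,A_2)$, $\mu=1$, $L=q^{-2}$, $x_k=A_1$ and $y_{k-1}=I$. Choose a rational $x_{k-1}$ so that (3) gives the matrix $B$ above within $\epsilon/2$, still with spread at most $2+\gamma$, and ask for an $\epsilon/2$-solution. The weights are $w_1=1/(1+\lambda)$ and $w_2=\lambda/(1+\lambda)=\Theta(q)$, which Lemma 5 allows for small $q$.

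The data and all solutions lie in a ball of radius $\mathrm{poly}(d)/q$. On this ball, the Hessian of $f$ is at most $\mathrm{poly}(d)/q$ by (P2). For a sufficiently small inverse polynomial $q$, this bound is at most $L$, and the reduction still takes polynomial time. $\square$
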